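# The Maximum Principle for a Differential Inclusion with a Nonconvex Tangent Cone

Claude

*Autonomous unpublished manuscript*

*We consider lower semicontinuous, pseudo-Lipschitz differential inclusions whose endpoint data are approximated by a Boltyanskii tent. The adjoint inequality of the maximum principle is extended from convex subcones of the intermediate tangent cone to every vector of that cone whose state component is a two-sided tangent to the convexified velocity set. It extends to the whole cone unless the set of multipliers has infinite topological dimension. No surjectivity hypothesis is used.*

## Introduction

Let $z$ minimize a function $g(x(0),x(1))$, with values in $\mathbb R\cup\{+\infty\}$, over the solutions of

$$\dot x(t)\in F(t,x(t)),\qquad t\in[0,1]. \tag{0.1}$$

Denote by $I(t)$ the intermediate tangent cone to the graph of $F(t,\cdot)$ at $(z(t),\dot z(t))$. We ask for which $(u,v)\in I(t)$ a single adjoint arc $q$ can be required to satisfy

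$$\langle \dot q(t),u\rangle+\langle q(t),v\rangle\ \ge\ 0 . \tag{0.2}$$

Frankowska [8, Theorem 2.1] obtained (0.2) on the asymptotic cone $I^\infty(t)$, a convex subcone of $I(t)$, under a surjectivity hypothesis (H) on the linearized inclusion. Later work admits other convex subcones, chosen in advance, and treats endpoint constraints and unbounded velocity sets. See Polovinkin and Smirnov [15], Frankowska [9], Tuan [18] and Polovinkin [14]. A recent linearization theorem for Clarke's cone is in [3].

A second line of work, by Mordukhovich [13], Ioffe [11], Vinter and Zheng [20] and Clarke [7] among others, leads to the Weierstrass condition and the Euler–Lagrange inclusion

$$-\dot q(t)\in \operatorname{co}\{\zeta:\ (\zeta,-q(t))\in N(t)\}, \tag{0.3}$$

where $N(t)$ is the limiting normal cone to the same graph.

Neither line asserts (0.2) on a nonconvex part of $I(t)$. Assuming that $F$ is pseudo-Lipschitz along $z$, and expressing transversality by a tent to the epigraph of $g$, we prove the following.

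1. There is an arc satisfying (0.3), the Weierstrass condition and (0.2) on any prescribed convex subcone, which also satisfies **(0.2) for all $(u,v)\in I(t)$ with $u\in E(t)$**. When $F(t,\cdot)$ is lower semicontinuous, $E(t)$ is the largest linear subspace of the tangent cone to $\overline{\operatorname{co}}\,F(t,z(t))$ at $\dot z(t)$.

2. **Either some multiplier satisfies (0.2) on the whole of $I(t)$, or the multipliers contain a compact connected set of infinite covering dimension.**

Both alternatives in the second statement occur. Both statements become false if the intermediate cone is replaced by the contingent cone.

Two limits of scope should be noted. The pseudo-Lipschitz assumption replaces (H) but does not follow from it. It covers the closed valued Lipschitz maps, for which the last part of (H) is verified in [8]. Also, our transversality condition agrees with that of [7, 11, 13, 20] for smooth or convex endpoint data, but we do not obtain their limiting normals for arbitrary closed endpoint sets. Some restriction on $g$ is needed even for the statement in [8], as Example (4.4) shows.

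The closest relatives of the two statements are the strong stationarity conditions for nonsmooth equations [2, 6], which are usually derived from directional differentiability and a rich set of control variations. In finite dimensional complementarity problems, strong stationarity is known to be tied to uniqueness of multipliers [17]. To our knowledge the two statements above are new.

The proof uses several known ideas. Continuous selections and fixed points were applied to differential inclusions in [18]. Our use of Schauder's theorem to produce a multiplier was suggested by the sandwich theorem of [5]. Minimal essential sets are modelled on Kinoshita's essential sets of fixed points [12]. The dimension statement rests on Uspenskij's selection theorem [19].

Section 1 introduces a first order Hamiltonian. Section 2 states the main theorem and reduces it to an abstract problem about compact sets of arcs. That problem is solved in Section 3, and Section 4 contains examples.

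## 1. The intermediate Hamiltonian of a set valued map

We write $B$ for the closed unit ball and $K^-$ for the negative polar of a cone $K$. For a subset $K$ of a Euclidean space and $x\in K$, the intermediate and asymptotic cones are

$$I_K(x)=\{v:\ \lim_{h\to0+}h^{-1}d_K(x+hv)=0\},\qquad I_K^\infty(x)=\{v:\ v+I_K(x)\subset I_K(x)\}.$$

Replacing $\lim$ by $\liminf$ gives the contingent cone $T_K(x)$. The Fréchet normals at $x$ are the elements of $T_K(x)^-$. The limiting normal cone $N_K(x)$ consists of the limits of Fréchet normals at points of $K$ tending to $x$.

In this section $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed graph $G$ containing the origin, and for some $k,\rho>0$

$$F(x)\cap\rho B\subset F(x')+k|x-x'|B\qquad\text{for } x,x'\in\rho B. \tag{1.1}$$

Put $F_h(u)=h^{-1}F(hu)$ and

$$\mathcal D(q)=\{\zeta:(\zeta,-q)\in N_G(0)\},\qquad \sigma(d,q)=\sup\{\langle\zeta,d\rangle:\zeta\in\mathcal D(q)\}.$$

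We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The map $\mathcal D$ has a closed graph, and (1.1) gives $\mathcal D(q)\subset k|q|B$. Hence $\sigma$ is upper semicontinuous.

**(1.2) Definition.** For $h,R>0$ let
$$\theta_{h,R}(u,q)=\inf\{\langle q,v\rangle:\ v\in F_h(u),\ |v|\le R\}.$$
The *intermediate Hamiltonian* of $F$ at the origin is
$$\psi(u,q)=\inf_{R>0}\ \limsup_{h\to0+}\ \theta_{h,R}(u,q).$$

Since $G$ is closed, $\theta_{h,R}(u,q)$ is lower semicontinuous in $(h,u,q)$, and the infimum defining it is attained when finite. In particular, $h$ and $R$ may be restricted to rational values in the definition of $\psi$.

**(1.3) Proposition.**

(i) *We have $\psi(su,q)=s\psi(u,q)$ for $s>0$, and*
$$\psi(u',q)\le\psi(u,q)+k|q||u-u'|.$$
*If $(u,v)\in I_G(0)$, then $\psi(u,q)\le\langle q,v\rangle$. In particular $\psi(0,q)\in\{0,-\infty\}$ and $\psi(u,q)\le k|q||u|$.*

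(ii) *The function $\psi$ is upper semicontinuous. If $(u_i,q_i)\to(u,q)$, $h_i\to0+$ and $R_i\to\infty$, then $\limsup\theta_{h_i,R_i}(u_i,q_i)\le\psi(u,q)$.*

(iii) *For all $u,d,q$ we have $\psi(u+d,q)\le\psi(u,q)+\sigma(d,q)$.*

*Proof.* We have $\theta_{h,R}(su,q)=s\,\theta_{hs,R/s}(u,q)$. If $h\max(R,|u|,|u'|)\le\rho$ and $R'\ge R+k|u-u'|$, then (1.1) gives
$$\theta_{h,R'}(u',q')\le\theta_{h,R}(u,q)+R|q-q'|+k|q'||u-u'|.$$
It also gives $d_{F_h(u)}(v)\to0$ when $(u,v)\in I_G(0)$. These three facts yield (i) and (ii).

For (iii), let $c<\psi(u+d,q)$ be real. Choose $h_i\to0+$ with $\theta_{h_i,i}(u+d,q)>c$. Along a subsequence, the sets $G/h_i$ converge in the Painlevé–Kuratowski sense to a closed set $K\ni0$ [16, Theorem 4.18]. By (1.1), $K$ is the graph of a globally $k$-Lipschitz set valued map, and each $(x,v)\in K$ is a limit of points $(x,v_i)\in G/h_i$. Put
$$\mu(x)=\inf\{\langle q,v\rangle:(x,v)\in K\}.$$
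Then $\mu(u+d)\ge c$, so $\mu$ is finite and Lipschitz. Taking cluster points of minimizers for $\theta_{h_i,R}(u,q)$ shows that $\mu(u)\le\psi(u,q)$.

It suffices to prove that $\zeta=\nabla\mu(x_0)$ belongs to $\mathcal D(q)$ whenever this gradient exists. Indeed, the theorems of Rademacher and Fubini then give $c\le\mu(u+d)\le\mu(u)+\sigma(d,q)$.

Let $f(x,v)=\langle q,v\rangle-\langle\zeta,x\rangle$ and $\varepsilon>0$. For small $\delta>0$, we have $f\ge\mu(x_0)-\langle\zeta,x_0\rangle-\varepsilon\delta$ at all points of $K$ with $|x-x_0|\le\delta$. Choose $y_0=(x_0,v_0)\in K$ with $\langle q,v_0\rangle\le\mu(x_0)+\varepsilon\delta$. Then
$$f\ge f(y_0)-2\varepsilon\delta\quad\text{on }K\cap(y_0+\delta B).$$
For large $i$, let $y_i$ minimize $f(y)+3\varepsilon\delta^{-1}|y-y_0|^2$ on $(G/h_i)\cap(y_0+\delta B)$. Every cluster point $y$ of $(y_i)$ lies in $K$ and gives this function a value at most $f(y_0)$. Hence $|y-y_0|^2\le\frac23\delta^2$, and $y_i$ is eventually interior to the ball. Consequently
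$$(\zeta,-q)-6\varepsilon\delta^{-1}(y_i-y_0)$$
is a Fréchet normal to $G$ at $h_iy_i$, and $h_iy_i\to0$. Thus $(\zeta,-q)$ is within $6\varepsilon$ of $N_G(0)$. Let $\varepsilon\to0$. ∎

For the endpoints we use a notion due to Boltyanskii [4].

**(1.4) Definition.** A closed convex cone $Q$ is a *tent* to $K$ at $x$ if there are $\delta>0$ and a continuous map $\Theta:Q\cap\delta B\to K$ with $\Theta(\xi)=x+\xi+o(|\xi|)$.

**(1.5) Remark.** The cone $I^\infty_{\operatorname{Epi}g}(y,g(y))$ used in [8] is a tent if $g$ is Lipschitz near $y$, or if $g$ is convex and lower semicontinuous. Indeed, $d_K(x+\xi)=o(|\xi|)$ uniformly for $\xi\in I_K(x)$, by compactness of the unit sphere. In the first case use the retraction $(y',s)\mapsto(y',\max(s,g(y')))$ onto the epigraph. In the second use the metric projection.

Similarly, let $g$ be the sum of a Lipschitz function $g_0$ and the indicator of a set having a tent $Q_0$ at $y$. Then $I^\infty_{\operatorname{Epi}g_0}(y,g_0(y))\cap(Q_0\times\mathbb R)$ is a tent to $\operatorname{Epi}g$. This covers convex and smooth endpoint constraints.

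## 2. The differential inclusion problem

Let $F:[0,1]\times\mathbb R^n\rightrightarrows\mathbb R^n$ and $g:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$. Let $z$ be a local minimizer for the $W^{1,1}$ norm, with finite cost, of the problem
$$\text{minimize }\{g(x(0),x(1)):\ x\in W^{1,1},\ \dot x(t)\in F(t,x(t))\text{ a.e.}\}.$$
We make three assumptions.

**(A1)** The graph $G(t)$ of $F(t,\cdot)$ is closed and depends Lebesgue measurably on $t$.

**(A2)** There are $\rho>0$ and $k\in L^1$, $k\ge1$, such that for a.e. $t$ and all $x,x'\in z(t)+\rho B$,
$$F(t,x)\cap\big(\dot z(t)+\rho k(t)B\big)\subset F(t,x')+k(t)|x-x'|B .$$

**(A3)** $Q$ is a tent to $\operatorname{Epi}g$ at $\big(z(0),z(1),g(z(0),z(1))\big)$.

The values of $F$ may be nonconvex and unbounded.

Fix open balls $\Omega(t)$ centred at $\dot z(t)$, of measurable radius $r(t)\in[\rho k(t),+\infty]$, such that $x\mapsto F(t,x)\cap\Omega(t)$ is lower semicontinuous on $z(t)+\rho B$. By (A2), the radius $r=\rho k$ is always allowed. If $F(t,\cdot)$ is lower semicontinuous, one may take $\Omega(t)=\mathbb R^n$. Put
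$$V(t)=F(t,z(t))\cap\Omega(t),\qquad I(t)=I_{G(t)}(z(t),\dot z(t)),$$
$$\mathcal D(t,q)=\{\zeta:(\zeta,-q)\in N_{G(t)}(z(t),\dot z(t))\}.$$
Let $E(t)$ be the largest linear subspace of the closed convex cone generated by $V(t)-\dot z(t)$.

With the sign convention of [8], a *multiplier* is a pair $(\lambda,q)\in\mathbb R_+\times W^{1,1}$ such that $\lambda^2+|q(1)|^2=1$ and

$$-\dot q(t)\in\operatorname{co}\mathcal D(t,q(t))\quad\text{a.e.}, \tag{2.1}$$
$$\langle q(t),v-\dot z(t)\rangle\ge0\quad\text{for all }v\in V(t),\ \text{a.e.}, \tag{2.2}$$
$$(-q(0),q(1),-\lambda)\in Q^- . \tag{2.3}$$

Sets of multipliers carry the topology of uniform convergence.

A metric space is a *C-space* if, for every sequence of open covers $\mathcal U_i$, there are families $\mathcal V_i$ of pairwise disjoint open sets such that $\mathcal V_i$ refines $\mathcal U_i$ and $\bigcup_i\mathcal V_i$ is a cover. Metric spaces of finite covering dimension are C-spaces, and so are countable unions of such subspaces [1].

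**(2.4) Theorem.** *Under (A1)–(A3) there is a nonempty compact connected set $M$ of multipliers with the following properties.*

(a) *Let $Y(t)=\{y(t):(0,y)\in\operatorname{span}M\}$. Every $(\lambda,q)\in M$ satisfies, for a.e. $t$,*
$$\langle\dot q(t),u\rangle+\langle q(t),v\rangle\ge0\qquad\text{for all }(u,v)\in I(t)\text{ with }u\perp Y(t).$$
*Moreover $E(t)\perp Y(t)$ a.e., so the inequality holds whenever $(u,v)\in I(t)$ and $u\in E(t)$.*

(b) *For every measurable family of closed convex cones $C(t)\subset I(t)$, some element of $M$ satisfies (0.2) on $C(t)$ for a.e. $t$.*

(c) *Either $M$ is a single point, which satisfies (0.2) on the whole of $I(t)$ for a.e. $t$, or $M$ is not a C-space and hence has infinite covering dimension.*

In particular, if the multipliers form a finite dimensional set, one of them satisfies (0.2) on all of $I(t)$. Where the intermediate and contingent cones coincide, this says that $(-\dot q(t),-q(t))$ is a Fréchet normal to $G(t)$.

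We use the standard results on measurable maps, normal integrands and measurable selections in [16, Chapter 14], and the measurable projection theorem. We also use two topological theorems.

- *Dugundji's extension theorem.* A continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space.
- *Fryszkowski's selection theorem* [10]. A lower semicontinuous map from a compact metric space to the nonempty closed decomposable subsets of $L^1(0,1;\mathbb R^n)$ has a continuous selection. A set is decomposable if it contains $1_Av+(1-1_A)v'$ whenever it contains $v,v'$ and $A$ is measurable.

*Proof of Theorem (2.4).*

**Step 1. Normalization and essential sets.** Let $\kappa=\int_0^1k$. Introduce the time $s=\kappa^{-1}\int_0^tk$ and replace $F$ by
$$\frac{\kappa}{k(t)}\big(F(t,z(t)+x)-\dot z(t)\big).$$
The change of time and its inverse are absolutely continuous. The derivative of $q$, the set $\mathcal D$ and the velocity components of tangent vectors are all multiplied by $\kappa/k(t)$, so the assertions are unchanged. We may therefore assume that $z=0$, $g(0,0)=0$, each $F(t,\cdot)$ satisfies (1.1) with fixed constants $k,\rho$, and $r(t)\ge\rho$.

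Let $\theta_{h,R}(t,u,q)$ and $\psi(t,u,q)$ be the functions of Definition (1.2) for $F(t,\cdot)$. Each $\theta_{h,R}$ is a normal integrand, so $\psi$ is Lebesgue–Borel measurable.

Let $B_+=\{(\lambda,p):\lambda\ge0,\ \lambda^2+|p|^2\le1\}$. Let $X$ be the set of pairs $m=(\lambda,q)$, with $q$ Lipschitz, such that $(\lambda,q(1))\in B_+$ and $|\dot q|\le ke^k$. It is convex and compact for uniform convergence. For $m\in X$ and $a\in L^1$ put

$$J(m,a)=\int_0^1\big[\langle\dot q(t),a(t)\rangle+\psi(t,a(t),q(t))\big]\,dt\ \in[-\infty,+\infty). \tag{2.5}$$

By Proposition (1.3), $J$ is positively homogeneous in $a$, and for some constant $c_0$

$$J(m,0)\le0,\qquad J(m,a')\le J(m,a)+c_0\|a-a'\|_1 . \tag{2.6}$$

Convergence in $X$ implies weak\* convergence of the derivatives in $L^\infty$. By Fatou's lemma and (2.6), $J$ is thus upper semicontinuous on $X\times L^1$.

Call a closed set $K\subset X$ **essential** if, for every continuous map $m\mapsto a_m$ from $K$ to $L^1$, there is $m\in K$ with $J(m,a_m)\ge0$. An essential set is nonempty.

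Let $\Lambda_0$ be the closed set of those $m\in X$ which satisfy $\lambda^2+|q(1)|^2=1$, (2.2) and (2.3). Steps 2–4 show that $\Lambda_0$ is essential.

**Step 2. Measuring the failure of (2.2) and (2.3).** Let $\xi(m)$ be the projection of $(-q(0),q(1),-\lambda)$ onto $Q$. Condition (2.3) means that $\xi(m)=0$.

A *needle* is a triple $\nu=(\Sigma,b,\alpha)$, with $\Sigma\subset[0,1]$ of positive measure, $b\in\mathbb R^n$ and $\alpha>0$, such that for some $\delta>0$

$$F(t,x)\cap\Omega(t)\cap\{v:|v-b|<\alpha\}\ne\emptyset\quad\text{whenever }|x|\le\delta \tag{2.7}$$

holds for all $t\in\Sigma$. Define the continuous function
$$\omega_\nu(m)=\min\Big\{0,\ \sup_{t\in\Sigma}\big(\langle q(t),b\rangle+\alpha|q(t)|\big)\Big\}.$$

If $\omega_\nu(m)=0$ for every needle, then (2.2) holds. To see this, suppose (2.2) fails on a set of positive measure. At each time of failure, lower semicontinuity gives rational $b,\alpha,\delta$ satisfying (2.7) and $\langle q(t),b\rangle+\alpha|q(t)|<-\delta$.

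For a fixed triple, the times satisfying these two conditions form a measurable set. Indeed, exhausting the two open balls by compact ones shows that the pairs $(t,x)$ with nonempty intersection in (2.7) form a Lebesgue–Borel set, and the projection theorem applies to its complement. One of these countably many sets of times has positive measure. It defines a needle with $\omega_\nu(m)\le-\delta$.

**Step 3. A fixed point.** Fix needles $\nu_j=(\Sigma_j,b_j,\alpha_j)$, $1\le j\le l$, and a continuous map $a:X\to C([0,1];\mathbb R^n)$. We claim that some $m\in X$ satisfies $\lambda^2+|q(1)|^2=1$ and

$$|\xi(m)|^2+\sum_j|\omega_{\nu_j}(m)|\le J(m,a_m). \tag{2.8}$$

Let $h>0$ be small and put $R=h^{-1/2}$, so that $R>k\sup_{m,t}|a_m(t)|$. Choose disjoint sets $A_j\subset\Sigma_j$ of measure $h$, and let $A$ be their union. With $\Theta$ as in Definition (1.4), put
$$\Theta^h(m)=h^{-1}\Theta(h\xi(m))=(\Theta^h_0,\Theta^h_1,\Theta^h_2)(m)\in\mathbb R^n\times\mathbb R^n\times\mathbb R.$$
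Then $\Theta^h\to\xi$ uniformly on $X$. Let $c$, independent of $h$, bound $|\Theta^h|$ and all the numbers $|b_j|+\alpha_j$. Define $\gamma$ by
$$\dot\gamma=k\gamma+2R+\frac ch1_A,\qquad\gamma(0)=c.$$
Then $\gamma\le e^k(c+2R+cl)=O(h^{-1/2})$. The set
$$\mathcal W=\{w\in W^{1,1}:\ |w(0)|\le c,\ |\dot w|\le\dot\gamma\text{ a.e.}\}$$
is convex and compact for uniform convergence. On it, $|w|\le\gamma$ and $\|hw\|_{W^{1,1}}=O(h^{1/2})$.

For $(m,w)\in X\times\mathcal W$ define the following bound, in which $q,w,a_m$ are evaluated at $t$:
$$\beta(t,m,w)=\begin{cases}\theta_{h,R}(t,a_m,q)+k|q||w-a_m|+h,& t\notin A,\\[2pt] h^{-1}\omega_{\nu_j}(m)+k|q||w|+h,& t\in A_j.\end{cases}$$
Put
$$\Gamma(t,m,w)=\{v\in F_h(t,w(t)):\ hv\in\Omega(t),\ |v|<\dot\gamma(t),\ \langle q(t),v\rangle<\beta(t,m,w)\}.$$

For small $h$ these sets are nonempty. First, $F_h(t,a_m(t))$ contains a vector of norm at most $k|a_m(t)|<R$, so

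$$-R|q|\le\theta_{h,R}(t,a_m,q)\le k|q||a_m|. \tag{2.9}$$

There are then three cases.

- If $t\notin A$, take a minimizer for $\theta_{h,R}(t,a_m,q)$ and use (1.1) to move it by at most $k|w-a_m|$ into $F_h(t,w)$. The resulting $v$ has $|v|<2R+k\gamma$, and so $|hv|<\rho$.
- If $t\in A_j$ and $\omega_{\nu_j}(m)=0$, take $v\in F_h(t,w)$ with $|v|\le k|w|$.
- If $t\in A_j$ and $\omega_{\nu_j}(m)<0$, take $hv$ in the set (2.7) for $\nu_j$, with $x=hw(t)$.

For fixed $t$, the map $\Gamma(t,\cdot,\cdot)$ is lower semicontinuous, because $F(t,\cdot)\cap\Omega(t)$ and $\beta(t,\cdot,\cdot)$ are lower semicontinuous and the inequalities are strict. For fixed $(m,w)$ it has a measurable graph. The measurable selections of its closure therefore form a nonempty closed decomposable subset of $L^1$. By dominated convergence this subset depends lower semicontinuously on $(m,w)$. Fryszkowski's theorem gives a continuous map $(m,w)\mapsto v_{m,w}\in L^1$ such that, a.e.,
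$$v_{m,w}(t)\in F_h(t,w(t)),\qquad|v_{m,w}(t)|\le\dot\gamma(t),\qquad\langle q(t),v_{m,w}(t)\rangle\le\beta(t,m,w).$$

Put $\eta=\big(\Theta^h_2(m)+h,\ w(1)-\Theta^h_1(m)\big)$. Define $(\hat\lambda,\hat q,\hat w)$ by
$$\hat w(t)=\Theta^h_0(m)+\int_0^tv_{m,w},\qquad(\hat\lambda,\hat q(1))=\operatorname{proj}_{B_+}\big((\lambda,q(1))+\eta\big),$$
$$\dot{\hat q}=-k|\hat q|\,\frac{w-a_m}{|w-a_m|+h}.$$
Gronwall's lemma gives $|\hat q|\le e^k$. We have thus defined a continuous map of $X\times\mathcal W$ into itself, and Schauder's theorem provides a fixed point $(m,w)$.

At this point, $hw$ solves (0.1), $w(0)=\Theta^h_0(m)$, and $\eta$ is normal to $B_+$ at $(\lambda,q(1))$. If $\lambda^2+|q(1)|^2<1$, normality gives $w(1)=\Theta^h_1(m)$ and $\Theta^h_2(m)\le-h$. Then $g(hw(0),hw(1))\le-h^2$, which contradicts local optimality for small $h$. Hence $\lambda^2+|q(1)|^2=1$.

Since $0\in B_+$, normality also gives $\langle\eta,(\lambda,q(1))\rangle\ge0$. Therefore
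$$\langle q(1),w(1)\rangle-\langle q(0),w(0)\rangle\ge\big\langle(-q(0),q(1),-\lambda),\Theta^h(m)\big\rangle-h=|\xi(m)|^2+o(1).$$
The equation for $q$ implies $\langle\dot q,w-a_m\rangle\le-k|q||w-a_m|+k|q|h$. Thus
$$\frac d{dt}\langle q,w\rangle\le\begin{cases}\langle\dot q,a_m\rangle+\theta_{h,R}(t,a_m,q)+O(h),&t\notin A,\\[2pt] h^{-1}\omega_{\nu_j}(m)+O(h^{-1/2}),&t\in A_j.\end{cases}$$
Integrate, using (2.9) and the fact that $A$ has measure $lh$. This gives
$$|\xi(m)|^2+\sum_j|\omega_{\nu_j}(m)|\le\int_0^1\big[\langle\dot q,a_m\rangle+\theta_{h,R}(t,a_m,q)\big]dt+o(1).$$
Let $h\to0$ along a sequence for which the points $m$ converge in $X$. Proposition (1.3)(ii), the upper bound in (2.9) and Fatou's lemma give (2.8).

**Step 4. The set $\Lambda_0$ is essential.** Let $a:\Lambda_0\to L^1$ be continuous, and extend it continuously to $X$ (by zero if $\Lambda_0$ is empty). Fix $\varepsilon>0$ and finitely many needles. Convolution in $t$ gives a continuous map $a':X\to C([0,1];\mathbb R^n)$ with $c_0\sup_m\|a_m-a'_m\|_1\le\varepsilon$.

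Apply (2.8) to $sa'$ with $s>0$ small. By homogeneity and (2.6), the resulting point satisfies
$$\lambda^2+|q(1)|^2=1,\qquad|\xi(m)|^2+\sum_j|\omega_{\nu_j}(m)|\le\varepsilon,\qquad J(m,a_m)\ge-\varepsilon.$$
As $\varepsilon$ and the needles vary, these conditions define closed subsets of $X$ with the finite intersection property. A common point belongs to $\Lambda_0$ by Step 2, and satisfies $J(m,a_m)\ge0$.

**Step 5. Conclusion.** By Theorem (3.1) below, $\Lambda_0$ contains a minimal essential set $M$, which is connected. By part (i) of that theorem and Proposition (1.3)(iii), its elements satisfy (2.1), so they are multipliers. Since $\psi(t,u,q)\le\langle q,v\rangle$ for $(u,v)\in I(t)$, parts (ii) and (iii) give the inequality in (a) and assertion (c).

Outside one null set, (2.2) holds for a countable dense subset of $M$, hence for all of $M$. At such times $q(t)\perp E(t)$ for every element of $M$. Thus $Y(t)\perp E(t)$, which completes (a).

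Suppose (b) fails for some family $C(t)$. For each $m\in M$, measurable selection gives a bounded selection $(u,v)$ of $C$ with
$$\int_0^1[\langle\dot q,u\rangle+\langle q,v\rangle]\,dt<0.$$
This inequality persists near $m$. Since the cones are convex, a finite partition of unity gives selections $(u_m,v_m)$, depending continuously on $m$ in $L^1$, which satisfy it for every $m\in M$. Then $J(m,u_m)<0$ throughout $M$. This is impossible because $M$ is essential. ∎

We now return to the problem of [8], whose cost contains a term $\int_0^1\varphi(x(t))dt$ with $\varphi$ Lipschitz. In the notation of that paper,
$$i_+\varphi(x)(u)=\limsup_{h\to0+}\frac{\varphi(x+hu)-\varphi(x)}h,\qquad i^\infty_+\varphi(x)(u)=\sup_{u'}\big[i_+\varphi(x)(u+u')-i_+\varphi(x)(u')\big].$$
The asymptotic gradient $\partial_a\varphi(x)$ is the subdifferential at $0$ of the finite sublinear function $i_+^\infty\varphi(x)$. Write $I^\infty(t)=I^\infty_{G(t)}(z(t),\dot z(t))$. The relation $\zeta\in DF(z(t),\dot z(t))^\star(q)$ means that $(\zeta,-q)\in I^\infty(t)^-$.

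**(2.10) Corollary.** *Let $z$ be a $W^{1,1}$ local minimizer, with finite cost, of $g(x(0),x(1))+\int_0^1\varphi(x)\,dt$ over the solutions of (0.1). Assume that $\varphi$ is Lipschitz and that (A1)–(A3) hold with $Q$ the asymptotic cone to $\operatorname{Epi}g$. Then there is $(\lambda,q)\neq0$, with $\lambda\ge0$, satisfying (2.2), (2.3) and, for a.e. $t$,*
$$-\dot q(t)\in\lambda\,\partial_a\varphi(z(t))+DF(z(t),\dot z(t))^\star(q(t)),$$
$$\langle\dot q(t),u\rangle+\langle q(t),v\rangle+\lambda\,i_+\varphi(z(t))(u)\ge0\qquad\text{for all }(u,v)\in I(t),\ u\in E(t). \tag{2.11}$$
*If $k$ is bounded, $q$ is Lipschitz.*

*Suppose in addition that for each $e\in L^\infty$ there are $w\in W^{1,1}$ and $s\in\mathbb R$ with $(w,\dot w-e)\in I^\infty(t)$ a.e. and $(w(0),w(1),s)\in Q$. (This is implied by hypothesis (H) of [8].) Then one may take $\lambda=1$, and (2.3) becomes $(-q(0),q(1))\in\partial_ag(z(0),z(1))$.*

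*Proof.* Add a scalar state $y$. Use the velocity set $F(t,x)\times[\varphi(x),\infty)$, the cost $g(x(0),x(1))+y(1)-y(0)$, and the reference arc $(z,\int_0^t\varphi(z))$. If $\ell$ is a Lipschitz constant of $\varphi$, then (A2) holds with $(1+\ell)k$ and $\rho/(1+\ell)$, and the radius $r$ is still allowed. The new epigraph is the image of $\operatorname{Epi}g\times\mathbb R^2$ under a linear isomorphism, and we take the image of $Q\times\mathbb R^2$ as tent.

The adjoint variable of $y$ is constant by (2.1), and equals $\lambda$ by (2.3). The new intermediate cone contains every $(u,u',v,v')$ with $(u,v)\in I(t)$ and $v'\ge i_+\varphi(z(t))(u)$. The new subspace $E$ contains $E(t)\times\{0\}$. So part (a) of Theorem (2.4) gives (2.11) for every element of $M$.

Apply part (b) to the cone defined by $(u,v)\in I^\infty(t)$ and $v'\ge i_+^\infty\varphi(z(t))(u)$. We obtain
$$\langle\dot q,u\rangle+\langle q,v\rangle+\lambda\, i_+^\infty\varphi(z(t))(u)\ge0\quad\text{on }I^\infty(t).$$
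The sum rule of convex analysis turns this into the adjoint inclusion. By (2.1), $|\dot q|\le(1+\ell)k\,(|q|+\lambda)$.

Finally, under the additional hypothesis, suppose $\lambda=0$ and take $e=q$. By the last displayed inequality and (2.3),
$$0\le\int_0^1[\langle\dot q,w\rangle+\langle q,\dot w-q\rangle]\,dt\le-\int_0^1|q|^2dt.$$
Thus $q=0$, a contradiction. ∎

## 3. The abstract problem

Let $X$ be a set of pairs $m=(\lambda,q)$, compact for uniform convergence, whose arcs $q$ have a common Lipschitz constant. Let $\psi:[0,1]\times\mathbb R^n\times\mathbb R^n\to[-\infty,\infty)$ be Lebesgue–Borel measurable, upper semicontinuous in $(u,q)$ and positively homogeneous in $u$. Suppose that
$$\psi(t,u',q)\le\psi(t,u,q)+k|q||u-u'|.$$
Define $J$ by (2.5), and essential sets as in Section 2. As before, $J$ is upper semicontinuous and satisfies (2.6). Write
$$f_m(t,u)=\langle\dot q(t),u\rangle+\psi(t,u,q(t)).$$

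**(3.1) Theorem.** *Every essential set contains a minimal essential set. Every minimal essential set $M$ is connected and has the following properties.*

(i) *Let $\mathcal D(t,\cdot)$ be set valued maps whose graphs are closed and measurable in $t$, with $\mathcal D(t,q)\subset k|q|B$. Suppose that their support functions $\sigma(t,d,q)$ satisfy*
$$\psi(t,u+d,q)\le\psi(t,u,q)+\sigma(t,d,q).$$
*Then $-\dot q(t)\in\operatorname{co}\mathcal D(t,q(t))$ a.e., for every $m\in M$.*

(ii) *Let $Y(t)=\{y(t):(0,y)\in\operatorname{span}M\}$. For every $m\in M$ and a.e. $t$, we have $f_m(t,\cdot)\ge0$ on $Y(t)^\perp$.*

(iii) *Either $M=\{m\}$ and $f_m(t,\cdot)\ge0$ on $\mathbb R^n$ for a.e. $t$, or $M$ is not a C-space.*

We divide the proof into five lemmas.

**(3.2) Lemma.** *Every essential set contains a minimal one. If $M$ is minimal and $M'$ is a proper closed subset of $M$, there is a continuous $a:M\to L^1$ with $J(m,a_m)<0$ on $M'$. Moreover $M$ is connected.*

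*Proof.* Let $(M_\iota)$ be a chain of essential sets. A continuous map $a$ on its intersection extends to $X$. The sets $\{m\in M_\iota:J(m,a_m)\ge0\}$ form a chain of nonempty compact sets, so they have a common point. Hence the intersection is essential, and Zorn's lemma applies.

The second assertion follows from minimality and Dugundji's theorem. If $M$ were the union of two disjoint nonempty closed sets, the corresponding two maps would combine into one with $J(m,a_m)<0$ on all of $M$. ∎

From now on $M$ is a minimal essential set.

**(3.3) Lemma.** *Assertion (i) holds.*

*Proof.* Fix $d\in L^\infty$ and put
$$\Delta(m)=\int_0^1[\langle\dot q,d\rangle+\sigma(t,d,q)]\,dt.$$
By Fatou's lemma $\Delta$ is upper semicontinuous. Also $J(m,a+sd)\le J(m,a)+s\Delta(m)$ for $s>0$.

Suppose that the open set $U=\{m\in M:\Delta(m)<-\varepsilon\}$ is nonempty for some $\varepsilon>0$. Apply Lemma (3.2) to $M\setminus U$. For the resulting map $a$, the compact set $K=\{m\in M:J(m,a_m)\ge0\}$ lies in $U$. Take a continuous $\chi:M\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $U$, and put
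$$a'_m=a_m+s\chi(m)d.$$
Outside $K$ we have $J(m,a'_m)\le J(m,a_m)<0$. On $K$ we have $J(m,a'_m)\le c_0\max_M\|a_m\|_1-s\varepsilon$, which is negative for large $s$. This contradicts essentiality.

Thus $\Delta\ge0$ on $M$ for every $d$. The choice $d=0$ shows that $\mathcal D(t,q(t))$ is nonempty a.e. Taking for $d$ a rational vector times an indicator function, we find that for a.e. $t$
$$\langle-\dot q(t),d\rangle\le\sigma(t,d,q(t))\quad\text{for all }d\in\mathbb R^n.$$
Since $\operatorname{co}\mathcal D(t,q(t))$ is compact, it contains $-\dot q(t)$. ∎

The next lemma uses rapid switching in the state variable. It shows that convexity is not needed in directions along which $\dot q$ depends strongly continuously on $m$.

**(3.4) Lemma.** *Let $P(t)$ be a measurable family of orthogonal projections such that $m\mapsto P\dot q$ is continuous from $M$ to $L^1$. Then, for every $m\in M$ and a.e. $t$, we have $f_m(t,\cdot)\ge0$ on the range of $P(t)$.*

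*Proof.* Let $\mathcal E=\{e\in L^\infty:Pe=e\}$, and consider the closed set
$$M'=\{m\in M:\ J(m,e)\ge0\text{ for all }e\in\mathcal E\}.$$
It suffices to show that $M'=M$. Indeed, $J(m,0)\ge0$ implies that $f_m(t,\cdot)$ is finite and continuous for a.e. $t$. The pointwise assertion then follows by taking $e=1_\Sigma Pu$ with $\Sigma$ measurable and $u$ rational.

Suppose $M'\ne M$, and take $a$ as in Lemma (3.2). For $m\notin M'$, choose $e\in\mathcal E$ with $J(m,e)<0$. For large $s$,
$$J(m,a_m+se)\le sJ(m,e)+c_0\|a_m\|_1<0.$$
Hence the open sets $U_e=\{m\in M:J(m,a_m+e)<0\}$, $e\in\mathcal E$, cover $M$. Choose a finite subcover $U_{e_1},\dots,U_{e_l}$ and a subordinate partition of unity $(\chi_i)$.

For a positive integer $N$, let $T_i^N(m)$ be the set of $t$ for which the fractional part of $Nt$ lies in
$$\Big[\sum_{j<i}\chi_j(m),\ \sum_{j\le i}\chi_j(m)\Big).$$
The map $m\mapsto e^N_m=\sum_i1_{T_i^N(m)}e_i$ is continuous into $L^1$. Since $M$ is essential, there is $m_N=(\lambda_N,q_N)\in M$ with
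$$J\big(m_N,\,a_{m_N}+e^N_{m_N}\big)\ge0.$$
Pass to a subsequence along which $m_N\to m=(\lambda,q)$. By (2.6),
$$-o(1)\le\int_0^1\langle\dot q_N,a_m\rangle\,dt+\sum_i\int_{T_i^N(m_N)}\big[\langle P\dot q_N,e_i\rangle+\psi(t,a_m+e_i,q_N)\big]dt.$$

Fix $L>0$ and put $\phi_i=\max\{\psi(t,a_m+e_i,q),-L\}$, an integrable function. The following limits hold:

- $\dot q_N\to\dot q$ weak\* in $L^\infty$, and $P\dot q_N\to P\dot q$ in $L^1$;
- $1_{T_i^N(m_N)}$ tends weak\* in $L^\infty$ to the constant $\chi_i(m)$;
- $(\psi(t,a_m+e_i,q_N)-\phi_i)^+\to0$ in $L^1$, by upper semicontinuity and dominated convergence.

They yield
$$0\le\sum_i\chi_i(m)\int_0^1\big[\langle\dot q,a_m+e_i\rangle+\phi_i\big]dt.$$
Letting $L\to\infty$ gives
$$0\le\sum_{i:\,\chi_i(m)>0}\chi_i(m)\,J(m,a_m+e_i).$$
Every term of this sum is negative, a contradiction. ∎

**(3.5) Lemma.** *The orthogonal projections $P(t)$ onto $Y(t)^\perp$ satisfy the hypothesis of Lemma (3.4). Hence (ii) holds.*

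*Proof.* The space $\mathcal Y=\{y:(0,y)\in\operatorname{span}M\}$ consists of Lipschitz arcs. Choose a sequence $(y_i)$ dense in it for the uniform norm. The vectors $y_i(t)$ span $Y(t)$ for every $t$. So $[0,1]$ is a countable disjoint union of Borel sets $\Sigma$, on each of which a fixed finite subfamily of the $y_i$, possibly empty, is a basis of $Y(t)$.

Fix such a set $\Sigma$. On the open set where its subfamily is linearly independent, let $\hat P(t)$ be the projection onto the orthogonal complement of the span of that subfamily. The Gram–Schmidt formulas show that $\hat P$ is locally Lipschitz. It coincides with $P$ on $\Sigma$, so $P$ is measurable.

For $y\in\mathcal Y$, the function $\hat Py$ vanishes on $\Sigma$, so its derivative vanishes a.e. on $\Sigma$. Put $Z=-d\hat P/dt$ on each $\Sigma$. We obtain a matrix function, independent of $y$, such that $P\dot y=Zy$ a.e. for each $y\in\mathcal Y$.

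If $\lambda$ does not vanish identically on $M$, choose $(1,q_0)\in\operatorname{span}M$. Otherwise put $q_0=0$. For $(\lambda,q)\in M$ we then have $q-\lambda q_0\in\mathcal Y$, whence
$$P\dot q=\lambda P\dot q_0+Z(q-\lambda q_0)\quad\text{a.e.}$$
Along any convergent sequence in $M$, the functions $P\dot q$ therefore converge a.e. to the value at the limit point. They are uniformly bounded, so they converge in $L^1$. ∎

For the last lemma we use *Uspenskij's theorem* [19] in the following form. Let $M$ be a compact metric C-space, and let $\Phi$ be a set valued map from $M$ to a Banach space, with open graph and nonempty contractible values. Then $\Phi$ has a continuous selection.

**(3.6) Lemma.** *Assertion (iii) holds.*

*Proof.* Put $\Phi(m)=\{a\in L^1:J(m,a)<0\}$. If $\Phi(m)=\emptyset$ for some $m\in M$, then $\{m\}$ is essential. Hence $M=\{m\}$, and Lemma (3.4) applies with $P$ the identity.

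Otherwise $\Phi$ has nonempty values. Its graph is open because $J$ is upper semicontinuous. It has no continuous selection because $M$ is essential. By Uspenskij's theorem, it remains to show that each $\Phi(m)$ is contractible.

If $J(m,0)=-\infty$, then $\Phi(m)=L^1$ by (2.6). Otherwise $f_m(t,\cdot)$ is finite and Lipschitz for a.e. $t$, with a constant independent of $t$. Let $K\subset\Phi(m)$ be compact and fix $a_0\in K$. For $a\in K$ and $s\in[0,1]$, let $H_N(a,s)$ equal $a_0$ where the fractional part of $Nt$ is less than $s$, and equal $a$ elsewhere. This is a homotopy in $L^1$ from the inclusion of $K$ to a constant map.

If $(a_N,s_N)\to(a,s)$ in $K\times[0,1]$, then $f_m(\cdot,a_N)\to f_m(\cdot,a)$ in $L^1$. The indicator functions defining $H_N(a_N,s_N)$ converge weak\* to $s$ and $1-s$. By compactness it follows that
$$J(m,H_N(a,s))\longrightarrow sJ(m,a_0)+(1-s)J(m,a)$$
uniformly on $K\times[0,1]$. The limit is continuous and negative. So for large $N$ the homotopy stays in $\Phi(m)$.

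Thus $\Phi(m)$ is path connected and all its homotopy groups vanish. Being open in a Banach space, it has the homotopy type of a CW complex. It is therefore contractible by Whitehead's theorem. ∎

This proves Theorem (3.1), and with it Theorem (2.4).

## 4. Examples

**(4.1) The new condition excludes arcs that the earlier conditions accept.** This already happens under (H). Take $F\equiv[-1,1]$, $\varphi(x)=-|x|$, $g=0$ and $z=0$. The conclusions of [8] hold with $q=0$, but (2.11) fails.

Here is an example with endpoint constraints. Identify $\mathbb R^2$ with $\mathbb C$. For states $(x,y,c)\in\mathbb C\times\mathbb C\times\mathbb R$, minimize $c(1)$ subject to
$$|\dot x|\le1,\qquad\dot y=x^2/|x|,\qquad\dot c=-|x|,$$
$$(x,y,c)(0)=0,\qquad x(1)=y(1)=0,$$
where $x^2/|x|$ is zero at $x=0$. The map $F$ is Lipschitz with compact convex values. At $z=0$, the cone $I(t)$ consists of the vectors
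$$\big((u,u',u''),\ (v,\ u^2/|u|,\ -|u|)\big),$$
and $E(t)=\mathbb C\times\{0\}\times\{0\}$.

A convex subcone of $I(t)$ cannot contain two vectors with opposite nonzero components $u$. So there is no convex linearization defined on the whole state space, and $I^\infty(t)$ is the part of $I(t)$ where $u=0$. The constant arc $q=(0,0,\lambda)$, with $\lambda=2^{-1/2}$, satisfies (2.1)–(2.3) and also (0.2) on $I^\infty(t)$.

On the other hand, every multiplier has the form $q=(0,p,\lambda)$ with $p$ constant. Theorem (2.4)(a) would require $\langle p,u^2\rangle\ge\lambda$ for all $|u|=1$. This forces $p=0$ and $\lambda=0$. The theorem therefore shows that $z$ is not a local minimizer.

**(4.2) Both alternatives occur.** For a smooth differential equation with convex endpoint data, the multipliers form a finite dimensional set. So the first alternative in (c) holds.

For the second, minimize $x(1)$ subject to $\dot x=-|x|$ and $x(0)=0$. The only feasible arc is $z=0$. The multipliers are given by $q(1)=\lambda=2^{-1/2}$ and $|\dot q|\le|q|$, so $q>0$. Inequality (0.2) on all of $I(t)$ would give $\pm\dot q-q\ge0$, which is impossible. In particular, the restriction on $u$ in (a) cannot be omitted.

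**(4.3) The contingent cone cannot replace $I(t)$.** Let $s_j(t)\in\{0,1\}$ be the $j$-th binary digit of $t$. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be affine in between. Put $f(t,0)=0$ and
$$f(t,x)=|x|\cos\Big(\pi\sum_{j\ge1}s_j(t)\,\chi(2^j|x|)\Big)\qquad\text{for }x\in\mathbb R\setminus\{0\}.$$
Then $f(t,\cdot)$ is Lipschitz with constant at most $1+2\pi<8$. Minimize $c(1)$ subject to
$$|\dot x|\le\tfrac1{128},\qquad\dot c=\tfrac12|x|+f(t,x),\qquad x(0)=c(0)=0.$$

We show that the zero arc is optimal. Let $\Delta$ be a dyadic interval of length $|\Delta|=2^{1-j}$, and let $|x|\le|\Delta|/2$. Changing the $j$-th digit of $t$ changes the sign of $f(t,x)$, so $\int_\Delta f(t,x)\,dt=0$.

Given a feasible arc, consider the maximal dyadic intervals $\Delta$ with $\sup_\Delta|x|>|\Delta|/4$. They do not overlap, and they cover $\{x\ne0\}$ up to a null set. None of them is $[0,1]$. By maximality and the bound on $\dot x$, we have $|\Delta|/8\le|x|\le|\Delta|/2$ on each of them. Freezing $x$ at a point of $\Delta$ in the term $f$ gives
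$$\int_\Delta\dot c\,dt\ge\frac{|\Delta|^2}{16}-\frac{8|\Delta|^2}{128}=0.$$
Hence $c(1)\ge0$.

The only multiplier is $q=(0,\lambda)$ with $\lambda=2^{-1/2}$. For a.e. $t$, the argument of the cosine is continuous in $x>0$ and tends to infinity as $x\to0+$. So the contingent cone contains $(u,v)=((1,0),(0,-\frac12))$. Here $u\in E(t)$, and (0.2) fails. Thus neither (a) nor (c) holds with the contingent cone.

**(4.4) An assumption on $g$ is necessary.** Let $n=1$, $F\equiv\{0\}$, $\varphi=0$ and
$$g(x_0,x_1)=\begin{cases}x_0&\text{if }|x_1-x_0|\ge x_0^2,\\ +\infty&\text{otherwise.}\end{cases}$$
Only $z=0$ has finite cost. The intermediate and asymptotic cones to $\operatorname{Epi}g$ at the origin both equal $\{(\xi_0,\xi_1,s):s\ge\xi_0\}$.

Hypothesis (H) of [8] holds. The linearized equation is $\dot w=e$ with no endpoint restriction, and its solutions for $e=0$ solve the original inclusion. However, the adjoint inclusion makes $q$ constant, while transversality requires $(-q(0),q(1))=\lambda(1,0)$. Hence $\lambda=0$ and $q=0$.

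So the statement of [8, Theorem 2.1] needs an additional assumption when $g$ takes infinite values. In Corollary (2.10) this is the requirement that the asymptotic cone be a tent.

## References

[1] D. F. Addis, J. H. Gresham, A class of infinite-dimensional spaces. Part I, General Topology Appl. 9 (1978), 195–205.

[2] H. Antil, L. Betz, D. Wachsmuth, Strong stationarity for optimal control problems with non-smooth integral equation constraints: application to continuous DNNs, arXiv:2302.05318.

[3] M. Bivas, M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997.

[4] V. G. Boltyanskii, The method of tents in the theory of extremal problems, Russian Math. Surveys 30 (1975), no. 3, 1–54.

[5] J. M. Borwein, S. Fitzpatrick, Duality inequalities and sandwiched functions, Nonlinear Anal. 46 (2001), 365–380.

[6] C. Christof, C. Clason, C. Meyer, S. Walther, Optimal control of a non-smooth semilinear elliptic equation, arXiv:1705.00939.

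[7] F. H. Clarke, Necessary conditions in dynamic optimization, Mem. Amer. Math. Soc. 173 (2005), no. 816.

[8] H. Frankowska, The maximum principle for a differential inclusion problem, IIASA Collaborative Paper CP-84-12, 1984.

[9] H. Frankowska, The maximum principle for an optimal solution to a differential inclusion with end points constraints, SIAM J. Control Optim. 25 (1987), 145–157.

[10] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, Studia Math. 76 (1983), 163–174.

[11] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. 349 (1997), 2871–2900.

[12] S. Kinoshita, On essential components of the set of fixed points, Osaka Math. J. 4 (1952), 19–22.

[13] B. S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, SIAM J. Control Optim. 33 (1995), 882–915.

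[14] E. S. Polovinkin, Pontryagin's direct method for optimization problems with differential inclusion, Trudy Mat. Inst. Steklova 304 (2019), 257–272.

[15] E. S. Polovinkin, G. V. Smirnov, An approach to differentiation of multivalued mappings, and necessary conditions for optimality of solutions of differential inclusions, Differ. Equ. 22 (1986), 660–668.

[16] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

[17] H. Scheel, S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. 25 (2000), 1–22.

[18] H. D. Tuan, On controllability and extremality in nonconvex differential inclusions, J. Optim. Theory Appl. 85 (1995), 435–472.

[19] V. V. Uspenskij, A selection theorem for C-spaces, Topology Appl. 85 (1998), 351–374.

[20] R. B. Vinter, H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, SIAM J. Control Optim. 35 (1997), 56–77.
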